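\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\GP}{\mathcal{GP}}
\newcommand{\Lone}{\mathscr{L}^1}
\newcommand{\Linf}{\mathscr{L}^\infty}
\newcommand{\Lw}{\mathscr{L}^2_w}
\newcommand{\U}{\mathscr{U}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\Q}{\mathscr{Q}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\SB}{\mathscr{S}}
\newcommand{\Hk}{\mathscr{H}_k}
\newcommand{\KL}{\mathrm{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tp}{^{\mathsf{T}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Stability of Gaussian Processes with Stationary Increments\\
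in Nonlinear System Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian processes are standard priors for unknown dynamical systems. In the linear case, their realizations are almost surely BIBO stable exactly when the kernel is diagonally square root integrable (DSRI). This work solves the corresponding problem for nonlinear systems with infinite memory, in discrete and continuous time, for all kernels on input histories whose increments are stationary and continuous under bounded pointwise convergence. We introduce a small-ball integral that tests the kernel on Gaussian inputs only, and we prove that it determines the expected worst-case output up to a universal constant. For linear models, it equals the DSRI integral. If it is infinite, one fixed bounded input almost surely produces an unbounded output. If it is finite, the realizations are almost surely stable and have fading memory with a deterministic integrable weight. For stationary kernels in discrete time, the same condition decides stability under output feedback. We evaluate the criterion for radial kernels with power-law behavior at the origin. For instance, the Laplacian kernel with continuous-time tuned/correlated weighting gives an almost surely unstable prior, although its reproducing kernel Hilbert space is stable.
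\end{abstract}

\noindent\textbf{Keywords:} nonlinear system identification; kernel-based methods; stable Gaussian processes; fading memory; majorizing measures

\section{Introduction}

A positive-definite kernel defines both a reproducing kernel Hilbert space (RKHS) and a Gaussian process (GP) \cite{Aronszajn,RW}. System identification uses the former as a hypothesis space and the latter as a prior. For linear systems, the kernel is a function of two time lags and describes the impulse response \cite{PDN,Survey}. For nonlinear systems, it is a function of two input histories, and the common choices, such as the squared-exponential and Mat\'ern kernels, depend only on the difference of these histories \cite{Kocijan,PQC}. In either case, a prior meant to describe a stable system should generate stable systems.

For linear systems, this requirement is well understood. Chiuso and Pillonetto \cite{CP} showed that a zero-mean GP has almost surely stable realizations if its kernel is diagonally square root integrable (DSRI). Khosravi and Smith \cite{KS} proved the converse, answering a question raised at the 2020 IFAC World Congress. The kernels of stable non-Gaussian impulse responses were recently characterized in \cite{PB}. Less is known about nonlinear systems. Every bounded kernel has a stable RKHS \cite[Proposition~11]{Pil}, and boundedness results exist for GP models with a finite-dimensional state \cite{BH}. To our knowledge, no counterpart of the DSRI condition has been available for nonlinear realizations with infinite memory.

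The difficulty is that the gain of a linear system is an integral over time, while that of a nonlinear system is a supremum over an infinite-dimensional cube. Talagrand's majorizing measure theorem \cite{Tal87} characterizes the boundedness of any GP, but through an optimization over all probability measures on the index set. The same is true of its recent information-theoretic forms \cite{Liu,Zadik}. For stationary processes in a fixed dimension, or on a compact group, the Dudley--Fernique theorem replaces this optimization by an entropy integral \cite{Fernique,MP}. On cubes of growing dimension, the entropy integral is too large by an unbounded factor even for linear systems. Indeed, this happens for ellipsoids \cite{Tal21}, which are limits of linear images of cubes.

In this work, we show that for processes with stationary increments on a cube, only Gaussian measures need to be considered, with constants independent of the dimension. This leads to the class of \emph{small-ball integrable} (SBI) kernels, defined by a functional that coincides with the DSRI integral for linear models. Among kernels with stationary increments that are continuous under bounded pointwise convergence, we prove that the SBI property is necessary and sufficient for the stability of the GP. We then show that stability forces fading memory with a deterministic weight and that, for stationary kernels in discrete time, it persists under output feedback. Finally, we evaluate the criterion for radial kernels with power-law behavior at the origin. All proofs are collected in the appendix.

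\section{Notation and Preliminaries}

The time index set $\T$ is $\Z_+$ with the counting measure or $\R_+$ with the Lebesgue measure. This measure is denoted by $\mu$, and $\Lone$ and $\Linf$ are the corresponding spaces on $\T$. For a positive $w\in\Lone$, the Hilbert space with norm $\|u\|_w=(\int wu^2\,\dd\mu)^{1/2}$ is denoted by $\Lw$. It contains $\Linf$. We write $|\cdot|$ for the Euclidean norm, $\preceq$ for the order of symmetric matrices, and $\KL(\cdot\|\cdot)$ for the relative entropy of two laws or random vectors. The letter $\xi$ denotes a standard Gaussian vector, and $C$ denotes a universal constant that may change between occurrences.

As in \cite{Pil}, a causal time-invariant system is a functional $f:\Linf\to\R$, whose output is $y_t=f((u_{t-\tau})_{\tau\in\T})$. It is \emph{stable} in the BIBO sense if $f$ is bounded on every ball of $\Linf$.

The \emph{cells of level $n$} are the points of $\Z_+\cap[0,n)$, when $\T=\Z_+$, and the dyadic subintervals of $[0,n)$ of length $2^{-n}$, when $\T=\R_+$. Their indicators span a space $\U_n$, which we identify with $\R^{d_n}$. Let $\U$ be the countable set of rational-valued elements of $\bigcup_n\U_n$, and let $\B:=\{u\in\U:\|u\|_\infty\le1\}$. Suprema of random fields over subsets of $\R^d$ are taken over the rational points.

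A kernel $k:\T\times\T\to\R$ is \emph{stable} if its RKHS $\Hk$ is contained in $\Lone$. It is \emph{DSRI} \cite{CP,KS} if
\[
\M(k):=\int_\T k(t,t)^{1/2}\,\mu(\dd t)<\infty .
\]
Kernels on $\R_+\times\R_+$ are assumed to be continuous throughout.

\section{Small-Ball Integrable Kernels}

We begin with the class of priors under study. Stationarity refers here to translations of the input, not to shifts in time.

\begin{definition}\label{def:adm}
A positive-definite kernel $\K:\Linf\times\Linf\to\R$ is \emph{admissible} if there is a function $\psi:\Linf\to\R_+$, called its \emph{variogram}, such that\\
\emph{i)} $\K(u,u)+\K(v,v)-2\K(u,v)=\psi(u-v)$, for all $u,v\in\Linf$, and\\
\emph{ii)} $\psi(u^j)\to0$ whenever $\sup_j\|u^j\|_\infty<\infty$ and $u^j\to0$ almost everywhere.
\end{definition}

For $f\sim\GP(0,\K)$, the first condition reads $\E(f(u)-f(v))^2=\psi(u-v)$, i.e., $f$ has stationary increments. Every stationary kernel satisfies it. The second condition is continuity in mean square and assumes nothing about the realizations.

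Linear models are included. Given a stable kernel $k$ and $u\in\Linf$, let $k_u\in\Hk$ represent the functional $g\mapsto\int gu\,\dd\mu$, which is bounded by the closed graph theorem. The \emph{linear kernel} $\K(u,v)=\langle k_u,k_v\rangle_{\Hk}$ is the output covariance for an impulse response drawn from $\GP(0,k)$, and its variogram is
\[
q_k(u):=\|k_u\|_{\Hk}^2=\int_\T u_t\int_\T k(t,\tau)u_\tau\,\mu(\dd\tau)\,\mu(\dd t).
\]

Let $\Q_d$ be the set of $d\times d$ covariance matrices with diagonal entries at most one. For a variogram $\psi$ on $\R^d$ and a covariance matrix $Q$, set
\begin{equation}\label{eq:Lambda}
\Lambda_Q(s):=-\log\E\, e^{-s\psi(Q^{1/2}\xi)},\qquad
J(Q):=\frac{1}{\sqrt2\,\pi}\int_0^\infty\Lambda_Q(s)\,\frac{\dd s}{s^{3/2}} .
\end{equation}
The growth of $\Lambda_Q$ measures how rarely a Gaussian input falls in a small ball of the metric $\psi^{1/2}$.

\begin{definition}
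For a variogram $\psi$ on $\R^d$, let $\SB(\psi):=\sup_{Q\in\Q_d}J(Q)$. For an admissible kernel $\K$ with variogram $\psi$, let
\[
\SB(\K):=\sup_{n\in\N}\ \SB(\psi|_{\U_n}).
\]
The kernel is \emph{small-ball integrable} (SBI) if $\SB(\K)<\infty$.
\end{definition}

Thus, $\K$ is tested on Gaussian step inputs whose variance never exceeds one. The normalization in \eqref{eq:Lambda} makes $\SB$ an exact extension of the DSRI integral.

\begin{theorem}\label{thm:linear}
The linear kernel $\K$ associated with a stable kernel $k$ is admissible, and $\SB(\K)=\M(k)$.
\end{theorem}

\section{Stable Gaussian Processes}

The central estimate of the paper concerns systems with finite memory. Its constant depends neither on the memory length nor on the kernel.

\begin{theorem}\label{thm:finite}
Let $F$ be a centered Gaussian field on $\R^d$ with $F(0)=0$ and $\E(F(x)-F(y))^2=\psi(x-y)$, where $\psi$ is continuous.\\
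\emph{i)} We have
\begin{equation}\label{eq:main}
C^{-1}\SB(\psi)\le\E\sup_{x\in[-1,1]^d}F(x)\le C\,\SB(\psi).
\end{equation}
\emph{ii)} If $\SB(\psi)<\infty$, then there exists $\lambda\in\R_+^d$ such that
\begin{equation}\label{eq:weights}
\sum_{i=1}^d\lambda_i+\E\sup_{x\in\R^d}\Big(F(x)-\sum_{i=1}^d\lambda_ix_i^2\Big)\le C\,\SB(\psi).
\end{equation}
\end{theorem}

The proof rests on two lemmas. The first says that, at each scale $s$, all but $C\Lambda_Q(s)$ directions contribute little to the variogram, for every random input whose second moment matrix is at most $Q$. Hence, no such input is substantially worse than the Gaussian one. The second constructs an input of bounded amplitude all of whose linear images are close to Gaussian, in relative entropy per dimension. Hence, the Gaussian worst case can be imitated inside the cube.

We call $\GP(0,\K)$ \emph{stable} if it has a version whose realizations are almost surely stable systems. Its expected worst-case output at a rational amplitude $r>0$ is
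\[
\Gamma(r):=\E\sup_{u\in r\B}\big(f(u)-f(0)\big).
\]

\begin{theorem}\label{thm:stable}
Let $\K$ be admissible and $f\sim\GP(0,\K)$. Then, $C^{-1}\SB(\K)\le\Gamma(1)\le C\,\SB(\K)$, and $\GP(0,\K)$ is stable if and only if $\K$ is SBI. Moreover, there is a deterministic input $u^\star$, independent of $\K$ and with $|u^\star_t|\le1$, whose output satisfies $\sup_{t\in\N}|y_t|=\infty$ almost surely whenever $\K$ is not SBI.
\end{theorem}

This dichotomy is unchanged if a stable system is added as the mean. It also holds for the posterior given finitely many outputs with nondegenerate Gaussian measurement noise, since the likelihood is then positive and bounded. Therefore, data cannot repair a prior whose kernel is admissible but not SBI.

\section{SBI Kernels: Fading Memory and Feedback}

A stable nonlinear system need not forget the remote past. The usual way to express forgetting is continuity in a weighted norm, known as \emph{fading memory} \cite{CM,BC}. For the present priors, it follows from stability, and one weight serves almost all realizations.

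\begin{theorem}\label{thm:fading}
Let $\K$ be admissible and SBI. Then, there exist a deterministic positive $w\in\Lone$ and a version of $f\sim\GP(0,\K)$ whose realizations almost surely extend to continuous functions on $\Lw$, with
\begin{equation}\label{eq:growth}
|f(u)|\le\beta+\|u\|_w^2,\qquad\forall u\in\Lw,
\end{equation}
where $\beta$ is an integrable random variable.
\end{theorem}

The little Grothendieck theorem and Maurey's factorization theorems \cite{Pisier,Maurey} pass from a bound on the cube to a bound in a weighted Hilbert norm for linear operators. Theorems~\ref{thm:finite} and~\ref{thm:fading} do so for the realizations of a nonlinear Gaussian field.

In discrete time, GP priors are often placed on the autoregressive model
\begin{equation}\label{eq:narx}
y_t=f(u_t,y_{t-1},u_{t-1},y_{t-2},\ldots)+e_t,\qquad t\in\Z_+ .
\end{equation}
We call \eqref{eq:narx} \emph{stable} if, for every $r_0>0$, there is $r>0$ such that $\sup_t|y_t|\le r$ whenever the input $u$, the disturbance $e$, and the initial past $(y_t)_{t<0}$ are bounded by $r_0$. No small-gain condition is needed in the next result.

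\begin{theorem}\label{thm:feedback}
Let $\T=\Z_+$, and let $\K$ be admissible with a bounded variogram, e.g., admissible and stationary. If $\K$ is SBI, then the version in Theorem~\ref{thm:fading} almost surely satisfies $\sup_{\|u\|_\infty\le r}|f(u)|=o(r)$ as $r\to\infty$, and \eqref{eq:narx} is almost surely stable. Otherwise, \eqref{eq:narx} is almost surely not stable.
\end{theorem}

\section{Well-known Radial Kernels}

A radial kernel becomes a prior with infinite memory once its argument is the distance $q_k(u-v)^{1/2}$, where the stable kernel $k$ weights the lags. Its variogram is then $\rho(q_k(u))$ for a scalar function $\rho$. We say that it has \emph{exponent} $\alpha\in(0,1]$ if $\rho(x)/x^\alpha$ is bounded above and away from zero on $(0,1]$. The squared-exponential kernel, the rational quadratic kernel, and the Mat\'ern kernels of order greater than one have exponent $1$. The Mat\'ern kernel of order $\alpha<1$ has exponent $\alpha$, and $\alpha=\frac12$ gives the Laplacian kernel $\exp(-q_k(u-v)^{1/2})$ \cite{RW}.

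Let $K_n$ be the matrix of $q_k$ on $\U_n$, and let $\lambda_j(\cdot)$ denote eigenvalues in nonincreasing order.

\begin{theorem}\label{thm:radial}
A radial kernel with exponent $\alpha\in(0,1]$ and stable weighting kernel $k$ is admissible. It is SBI if and only if
\[
\M_\alpha(k):=\sup_{n\in\N}\ \sup_{Q\in\Q_{d_n}}\ \sum_{j\ge1}j^{(\alpha-1)/2}\lambda_j(K_nQ)^{\alpha/2}<\infty .
\]
Moreover, $\M_1(k)=\M(k)$.
\end{theorem}

For exponent $1$, the nonlinear prior is therefore stable exactly when $k$ is DSRI. This case also follows from \cite{KS} by Gaussian comparison. For smaller exponents, the DSRI condition no longer suffices.

\begin{corollary}\label{cor:examples}
Let $\K$ be a radial kernel with exponent $\alpha$ and weighting kernel $k$.\\
\emph{i)} Let $\T=\Z_+$ and let $k$ be diagonal, with $k(t,t)=a_t^2$ for a nonnegative, nonincreasing, square summable sequence $(a_t)$. Then, $\GP(0,\K)$ is stable if and only if $\sum_t(1+t)^{(\alpha-1)/2}a_t^\alpha<\infty$.\\
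\emph{ii)} Let $\T=\R_+$ and $\alpha\le\frac12$. Then, $\GP(0,\K)$ is almost surely unstable for the tuned/correlated kernel $k(s,t)=e^{-\max(s,t)}$, and it is stable for $k(s,t)=e^{-(s+t)/2}$.
\end{corollary}

For $a_t=(1+t)^{-\gamma}$ with $\gamma>\frac12$, the squared-exponential and Laplacian kernels both have stable RKHSs, while their GPs are stable exactly for $\gamma>1$ and $\gamma>\frac32$, respectively. The two weighting kernels in part~ii) have the same exponentially decaying diagonal. Hence, no test based on $k(t,t)$ alone can decide stability for these priors.

\section{Conclusion}

For kernels whose increments are stationary and continuous under bounded pointwise convergence, we have shown that small-ball integrability is necessary and sufficient for the stability of the associated nonlinear GP. The underlying functional extends the DSRI integral and measures the expected worst-case output up to a universal constant. Its finiteness also yields fading memory and, for bounded variograms in discrete time, stability under output feedback. Priors without stationary increments, such as general Volterra priors, are not covered.

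\appendix
\section{Appendix}

\subsection{Standard Facts}

We use the following results. In (F1)--(F3), the processes are centered and Gaussian.

\begin{itemize}
\item[(F1)] \emph{Sudakov--Fernique inequality} \cite{Fernique,LT}. If $\E(F(x)-F(y))^2\le\E(F'(x)-F'(y))^2$ for all $x,y$, then $\E\sup F\le\E\sup F'$.
\item[(F2)] A countable family is bounded with probability zero or one. In the latter case, its supremum $S$ is integrable and, if all variances are at most $\sigma^2$, we have $\log\E e^{\theta(S-\E S)}\le\theta^2\sigma^2/2$ for all $\theta\in\R$. In particular, $\operatorname{Var}S\le\sigma^2$ \cite{LT,BLM}.
\item[(F3)] \emph{Majorizing measure theorem} \cite{Tal87}. There is a discrete probability measure $m$ on the index set such that $\int_0^\infty(-\log m(B(x,r)))^{1/2}\dd r\le C\,\E\sup F$ for all $x$, where $B(x,r)=\{y:\E(F(x)-F(y))^2\le r^2\}$.
\item[(F4)] \emph{Entropy inequality} \cite{BLM}. For probability measures $p$ and $m$, and a function $h$ that is $p$-integrable or nonpositive, $\int h\,\dd p\le\KL(p\|m)+\log\int e^h\dd m$.
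\item[(F5)] \emph{Decoupling} \cite[Section~6.1]{Ver}. For independent vectors $\varepsilon,\varepsilon'$ of independent uniform signs and any square matrix $A$, we have $\E\exp(\sum_{i\ne j}A_{ij}\varepsilon_i\varepsilon_j)\le\E\exp(4\varepsilon\tp A\varepsilon')$.
\item[(F6)] \emph{Self-bounding functions} \cite[Theorem~6.12]{BLM}. Let $V\ge0$ be a function of independent variables, and let $V_i$ be functions not involving the $i$th variable. If $0\le V-V_i\le1$ and $\sum_i(V-V_i)\le V$, then $\log\E e^{\theta V}\le(e^\theta-1)\E V$ for all $\theta\in\R$.
\end{itemize}

The continuous variograms on $\R^d$ are the functions
\begin{equation}\label{eq:LK}
\psi(x)=x\tp Ax+\int(1-\cos\omega\tp x)\,\nu(\dd\omega),
\end{equation}
where $A\succeq0$ and $\nu$ is a measure with $\int\min(1,|\omega|^2)\,\dd\nu<\infty$. For each of them, $e^{-\psi}$ is the characteristic function of a symmetric random vector \cite{BF}. From \eqref{eq:LK}, $\psi$ grows at most quadratically and, for $n\in\N$,
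\begin{equation}\label{eq:par}
\psi(x+y)+\psi(x-y)\le2\psi(x)+2\psi(y),\qquad\psi(nx)\le n^2\psi(x).
\end{equation}
By (F1), dilating the index set by $n$ thus multiplies the expected supremum by at most $n$. For a centered Gaussian vector $Y$ and $x,h\in\R^d$, we also have
\begin{align}
\E\, e^{h\tp Y-\psi(x+Y)}&\ge e^{-\psi(x)}\,\E\, e^{-\psi(Y)},\label{eq:shiftlow}\\
\E\, e^{-\psi(x+Y)}&\le\E\, e^{-\psi(Y)}.\label{eq:shiftup}
\end{align}
For \eqref{eq:shiftlow}, average over $\pm Y$, and use the convexity of the exponential and \eqref{eq:par}. For \eqref{eq:shiftup}, write $e^{-\psi}$ as a characteristic function and note that the characteristic function of $Y$ is positive. In particular, \eqref{eq:shiftup} shows that $Q\preceq R$ implies $\Lambda_Q\le\Lambda_R$.

\subsection{Proof of Theorem~\ref{thm:linear}}

The unit ball of $\Hk$ is weakly compact in $\Lone$. By the Dunford--Pettis theorem, it is uniformly integrable and has uniformly small tails. Since $q_k(u)^{1/2}$ is the supremum of $\int gu\,\dd\mu$ over this ball, Egorov's theorem gives condition ii) of Definition~\ref{def:adm}.

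Let $K$ be the matrix of $q_k$ on $\U_n$. Then, $\Lambda_Q(s)=\frac12\sum_j\log(1+2s\lambda_j(KQ))$. Since
\begin{equation}\label{eq:logint}
\int_0^\infty\log(1+as)\,s^{-3/2}\dd s=2\pi\sqrt a,\qquad a\ge0,
\end{equation}
we have $J(Q)=\sum_j\lambda_j(KQ)^{1/2}$, the nuclear norm of $K^{1/2}Q^{1/2}$. Expanding this product in columns of $K^{1/2}$ and rows of $Q^{1/2}$ gives $J(Q)\le\sum_i(K_{ii}Q_{ii})^{1/2}\le\sum_iK_{ii}^{1/2}$. Let $\Delta$ be diagonal, with entries $K_{ii}^{-1/2}$, or zero when $K_{ii}=0$. For $Q=\Delta K\Delta\in\Q_{d_n}$, we have $KQ=(K\Delta)^2$, and so $J(Q)=\tr(K\Delta)=\sum_iK_{ii}^{1/2}$. This proves the claim for $\T=\Z_+$.

For $\T=\R_+$, the entry $K_{ii}$ is the integral of $k$ over $I_i\times I_i$, where $I_i$ is the $i$th cell. Hence, $K_{ii}^{1/2}\le\int_{I_i}k(t,t)^{1/2}\dd t$. By uniform continuity, for each $N\in\N$, the sum of $K_{ii}^{1/2}$ over the cells in $[0,N)$ tends to $\int_0^Nk(t,t)^{1/2}\dd t$ as $n\to\infty$. \qed

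\subsection{A Chaining Lemma}

The next lemma is a reformulation of known chaining bounds. Its first part follows the information-theoretic approach of \cite{AB,Liu}. For $F$ as in Theorem~\ref{thm:finite} and a probability measure $m$ on $\R^d$, define
\[
\ell_m(x,s):=-\log\int e^{-s\psi(x-y)}m(\dd y),\qquad H_m(x):=\int_0^\infty\ell_m(x,s)\,s^{-3/2}\dd s .
\]

\begin{lemma}\label{lem:chain}
\emph{i)} Let $m$ be Gaussian, and let $X$ be a random point of a finite set $T\subset\R^d$, possibly dependent on $F$. Then, $\E F(X)\le3\,\E H_m(X)$.\\
\emph{ii)} For each $L\in\N$, there exists $m$ such that $H_m(x)\le CL\,\E\sup_{[-1,1]^d}F$, for all $x\in[-L,L]^d$.
\end{lemma}

\begin{proof}
Part i) Take a jointly measurable version of $F$ and assume $\E H_m(X)<\infty$. For $j\in\Z$, set $\ell_j=\E\ell_m(X,4^j)$. As $\ell_m$ is nondecreasing in $s$, we have $\sum_j2^{-j}\ell_j\le\E H_m(X)$. Given $(F,X)$, draw independent points $Y_j$ with laws
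\[
p_j(\dd y)=\exp\big(\ell_m(X,4^j)-4^j\psi(X-y)\big)\,m(\dd y).
\]
Then, $\E\KL(p_j\|m)+4^j\E\psi(X-Y_j)=\ell_j$. Each density is bounded, so $F(Y_j)$ is integrable. The function
\[
h(y,y')=2^j\big(F(y')-F(y)\big)-\tfrac12\,4^j\psi(y'-y)
\]
satisfies $\E e^{h(y,y')}=1$ for fixed $y,y'$. Apply (F4) to $p_j\otimes p_{j+1}$ and $m\otimes m$, take expectations, and use Jensen's inequality. Since $\psi(Y_{j+1}-Y_j)\le2\psi(X-Y_j)+2\psi(X-Y_{j+1})$, we obtain
\[
\E\big[F(Y_{j+1})-F(Y_j)\big]\le2^{-j}(\ell_j+\ell_{j+1}).
\]
The same argument for the pair $(Y_j,X)$, with the uniform law on $T$ as the second reference measure, gives $\E[F(X)-F(Y_j)]\le2^{-j}(\ell_j+\log\#T)$. This bound vanishes as $j\to\infty$. As $j\to-\infty$, the densities converge boundedly to one, so $\E F(Y_j)\to\E\int F\,\dd m=0$. Summing over $j$ proves the claim.

Part ii) Take $m$ from (F3) for $[-L,L]^d$. Fix $x$, and let $\phi(r)=(-\log m(B(x,r)))^{1/2}$. For all $r,\tau>0$, we have $\ell_m(x,\tau^2)\le\tau^2r^2+\phi(r)^2$. Hence, $\ell_m(x,\tau^2)\le2\tau^2r_\tau^2$, where $r_\tau=\inf\{r>0:\phi(r)\le\tau r\}$. Since $r<r_\tau$ implies $\tau<\phi(r)/r$,
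\[
H_m(x)\le4\int_0^\infty r_\tau^2\,\dd\tau\le8\int_0^\infty\phi(r)\,\dd r\le C\,\E\sup_{[-L,L]^d}F\le CL\,\E\sup_{[-1,1]^d}F. \qedhere
\]
\end{proof}

\subsection{Reduction to Few Directions}

For norms, links between small-ball probabilities, Gaussian shifts, and finite-rank approximation were developed in \cite{KL,LL}. A variogram need not be homogeneous or even monotone along rays, so we work on the Fourier side.

\begin{lemma}\label{lem:rank}
Let $\varphi$ be a continuous variogram on $\R^d$ and $\Lambda=-\log\E e^{-\varphi(\xi)}$. There is an orthogonal projection $P$ such that
\[
\rank P+\E\,\varphi(Z-PZ)\le C_1\Lambda,\qquad C_1:=325,
\]
for every random vector $Z$ with $\E ZZ\tp\preceq I$.
\end{lemma}

\begin{proof}
Fix $N\ge2$. Let $\omega_1,\ldots,\omega_N$ be independent symmetric vectors with characteristic function $e^{-\varphi/N}$, and let $\Omega$ be their Gram matrix. Set
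\[
\Sigma=\sum_i\omega_i\omega_i\tp,\qquad A=\Omega(I+\Omega)^{-1},\qquad V=\tr A=\tr\big(\Sigma(I+\Sigma)^{-1}\big).
\]
Integrating over $\xi$ first and then inserting independent signs, we get
\[
e^{-\Lambda}=\E\, e^{-|\omega_1+\cdots+\omega_N|^2/2}=\E\, e^{-\varepsilon\tp\Omega\varepsilon/2}\le\E\, e^{-\varepsilon\tp A\varepsilon/32}.
\]
Condition on the $\omega_i$. Separate the diagonal of $A$ and apply (F5). Then, replace the two sign vectors in turn by standard Gaussian vectors, using $\cosh x\le e^{x^2/2}$. Since $0\preceq A\preceq I$, this gives
\[
\E_\varepsilon\, e^{-\varepsilon\tp A\varepsilon/32}\le e^{-V/32}\,\E_{\varepsilon,\varepsilon'}e^{\varepsilon\tp A\varepsilon'/8}\le e^{-V/32}\det\big(I-A^2/64\big)^{-1/2}\le e^{-V/64}.
\]

Let $\Sigma_i=\Sigma-\omega_i\omega_i\tp$, $V_i=\tr(\Sigma_i(I+\Sigma_i)^{-1})$, and $q_i=\omega_i\tp(I+\Sigma_i)^{-1}\omega_i$. By the Sherman--Morrison formula,
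\[
0\le V-V_i=\frac{\omega_i\tp(I+\Sigma_i)^{-2}\omega_i}{1+q_i}\le\frac{q_i}{1+q_i}=\omega_i\tp(I+\Sigma)^{-1}\omega_i .
\]
The right-hand sides are at most one and sum to $V$. Thus, (F6) yields $\Lambda\ge(1-e^{-1/64})\E V$, and hence
\[
N\,\E\frac{q_N}{1+q_N}=\E V\le65\Lambda .
\]

Let $\Pi$ be the spectral projection of $\Sigma_N$ for the eigenvalues in $[1,\infty)$. Then, $\rank\Pi\le2V$ and $|\omega_N-\Pi\omega_N|^2\le2q_N$. As $\min(2,q)\le3q/(1+q)$, it follows that
\[
\E\Big[\rank\Pi+N\min\big(2,\tfrac12|\omega_N-\Pi\omega_N|^2\big)\Big]\le5\,\E V\le C_1\Lambda .
\]
Since $\Pi$ is independent of $\omega_N$, the bound $C_1\Lambda$ also holds for some deterministic projection $P_N$ in place of $\Pi$. If $\E ZZ\tp\preceq I$, then $\E[1-\cos v\tp Z]\le\min(2,\frac12|v|^2)$ for every $v$. Taking $v=\omega_N-P_N\omega_N$ and averaging over $\omega_N$, we obtain
\[
\rank P_N+\E\Big[N\big(1-e^{-\varphi(Z-P_NZ)/N}\big)\Big]\le C_1\Lambda .
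\]
Let $N\to\infty$ along a subsequence on which $P_N$ converges to a projection $P$, and apply Fatou's lemma.
\end{proof}

\subsection{A Bounded Input with Nearly Gaussian Projections}

Clipping a Gaussian input makes it bounded, but the clipping error can be dominant in directions of small variance. We avoid this by enlarging the covariance until it dominates its own clipping errors. Then, we superpose clipped layers so that each layer masks the error of the previous one. Repeated truncation is familiar from the construction of Kashin representations \cite{LV}.

\begin{lemma}\label{lem:bounded}
Let $Q\in\Q_d$ and $\eta\in(0,1)$. There exist a positive-definite $R\succeq Q$ and a random vector $Z$ such that $\|R^{1/2}Z\|_\infty\le4/\eta$, $\E ZZ\tp\preceq4I$, and
\[
\KL(PZ\|P\xi)\le8\eta^2\rank P,
\]
for every orthogonal projection $P$.
\end{lemma}

\begin{proof}
For $j\ge1$, let $L_j=2^j/\eta$, and let $c_j(x)=\operatorname{sign}(x)(|x|-L_j)_+$ be the error of clipping at level $L_j$, applied entrywise to vectors. On the compact convex set $2\Q_d$, define
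\[
\Theta(R)=Q+\tfrac14I+\sum_{j\ge1}\frac{2^j}{\eta^2}\,\E\big[c_j(R^{1/2}\xi)\,c_j(R^{1/2}\xi)\tp\big].
\]
We have $|c_j(x)|\le x^2/(4L_j)$, and the entries of $R^{1/2}\xi$ have fourth moments at most $12$. Hence, the diagonal entries of the $j$th summand are at most $\frac34\,2^{-j}$. The series converges uniformly, and $\Theta$ is a continuous map of $2\Q_d$ into itself. By Brouwer's theorem, it has a fixed point $R$, and $R\succeq Q+\frac14I$.

Let $\xi_1,\xi_2,\ldots$ be independent copies of $\xi$, and $\zeta_j=R^{-1/2}c_j(R^{1/2}\xi_j)$. The fixed-point equation implies $\E\zeta_j\zeta_j\tp\preceq\eta^22^{-j}I$. With $a_j=\sqrt{15}\,4^{-j}$, so that $\sum_ja_j^2=1$, define
\[
Z=\sum_{j\ge1}a_j(\xi_j-\zeta_j).
\]
Then, $\|R^{1/2}Z\|_\infty\le\sum_ja_jL_j\le4/\eta$. For a unit vector $v$, Minkowski's inequality gives $(\E(v\tp Z)^2)^{1/2}\le1+\eta\sum_ja_j2^{-j/2}\le2$.

Set $W_1=P\xi_1$ and $W_{j+1}=P\xi_{j+1}-4P\zeta_j$. As $a_j=4a_{j+1}$, we have $PZ=\sum_ja_jW_j$ in mean square. Given $\xi_1,\ldots,\xi_j$, which determine $W_1,\ldots,W_j$, the vector $W_{j+1}$ is a shift of $P\xi_{j+1}$ and has relative entropy $8|P\zeta_j|^2$ with respect to it. By the chain rule and the convexity of relative entropy,
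\[
\KL\big((W_j)_{j\le n}\,\|\,(P\xi_j)_{j\le n}\big)\le8\sum_{j\ge1}\E|P\zeta_j|^2\le8\eta^2\rank P .
\]
By data processing, the same bound holds for the weighted sums $\sum_{j\le n}a_jW_j$ and $\sum_{j\le n}a_jP\xi_j$. They converge in law to $PZ$ and $P\xi$, and relative entropy is jointly lower semicontinuous.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}

\emph{Upper bounds.} Assume $\SB(\psi)<\infty$. Let $T$ be a finite set of rational points containing $0$. Let $X$ be a random point of $T$, possibly dependent on $F$, with $Q:=\E XX\tp\in\Q_d$. Using the pseudoinverse, write $X=Q^{1/2}Z$ with $\E ZZ\tp\preceq I$. Let $m$ be the law of $Q^{1/2}\xi$. For $s>0$, apply Lemma~\ref{lem:rank} to $\varphi(z)=s\psi(Q^{1/2}z)$. A Gaussian change of variables and \eqref{eq:shiftlow} give
\[
\E\, e^{-\varphi(z+\xi)}=e^{-|Pz|^2/2}\,\E\, e^{(Pz)\tp\xi-\varphi(z-Pz+\xi)}\ge\exp\big(-\tfrac12|Pz|^2-\varphi(z-Pz)-\Lambda_Q(s)\big).
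\]
The left-hand side equals $e^{-\ell_m(Q^{1/2}z,s)}$. Since $\E|PZ|^2\le\rank P$, we get $\E\ell_m(X,s)\le(1+C_1)\Lambda_Q(s)$. Therefore, by Lemma~\ref{lem:chain},
\[
\E F(X)\le C\,\SB(\psi)\quad\text{whenever }\E X_i^2\le1\text{ for all }i .
\]
As $X$ ranges over all randomized choices of a point of $T$, the vectors $(\E X_1^2,\ldots,\E X_d^2,\E F(X))$ form a convex set, and $X=0$ satisfies the constraints strictly. Lagrange duality provides $\lambda\in\R^d_+$ such that $\E F(X)+\sum_i\lambda_i(1-\E X_i^2)\le C\,\SB(\psi)$ for all such $X$. Choosing $X$ as a maximizer of $F(x)-\sum_i\lambda_ix_i^2$ gives \eqref{eq:weights} with $T$ in place of $\R^d$. The maximum is nonnegative, so $\sum_i\lambda_i\le C\,\SB(\psi)$. Let $T$ increase to the set of all rational points, take a cluster point of the vectors $\lambda$, and apply Fatou's lemma. This proves \eqref{eq:weights}, which implies the right-hand inequality in \eqref{eq:main}.

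\emph{Lower bound.} Set $\eta=1/(34C_1)$ and $L=4/\eta\in\N$. Given $Q\in\Q_d$, take $R$ and $Z$ from Lemma~\ref{lem:bounded}. Let $m$ be any probability measure on $\R^d$, and write
\[
\varphi(z)=\psi(R^{1/2}z),\qquad \ell(z,s)=\ell_m(R^{1/2}z,s)=-\log\int e^{-s\varphi(z-R^{-1/2}y)}m(\dd y).
\]
Fix $s>0$, and set $b=C_1\eta^2\Lambda_R(s/\eta^2)$. Lemma~\ref{lem:rank}, applied to $s\eta^{-2}\varphi$ and to the vectors $\xi$ and $Z/2$, gives a projection $P$ with $\eta^2\rank P\le b$ and
\begin{equation}\label{eq:three}
s\,\E\varphi(\xi-P\xi)\le b,\qquad s\,\E\varphi(Z-PZ)\le4b,\qquad\KL(PZ\|P\xi)\le8b .
\end{equation}
Here, the second bound uses \eqref{eq:par} and the third uses Lemma~\ref{lem:bounded}.

The vectors $P\xi$ and $\xi-P\xi$ are independent. Thus, \eqref{eq:shiftlow} with $h=0$ and Jensen's inequality yield $e^{-\Lambda_R(s)}\ge e^{-b}\,\E e^{-s\varphi(P\xi)}$. Together with \eqref{eq:shiftup}, this implies
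\[
\E\, e^{-\ell(P\xi,s)}\le\E\, e^{-s\varphi(P\xi)}\le e^{b-\Lambda_R(s)} .
\]
By (F4) and \eqref{eq:three}, we obtain $\E\ell(PZ,s)\ge\Lambda_R(s)-9b$. Moreover, $\varphi(Pz-y)\le2\varphi(z-y)+2\varphi(z-Pz)$ shows that $\ell(z,2s)\ge\ell(Pz,s)-2s\varphi(z-Pz)$. Hence,
\[
\E\ell(Z,2s)\ge\Lambda_R(s)-17C_1\eta^2\Lambda_R(s/\eta^2),\qquad\forall s>0 .
\]
Suppose $J(R)<\infty$. Integrating against $s^{-3/2}\dd s$ and using $17C_1\eta=\frac12$, we get
\begin{equation}\label{eq:lower}
\sup_{x\in[-L,L]^d}H_m(x)\ge\E H_m(R^{1/2}Z)\ge\frac\pi2J(R)\ge\frac\pi2J(Q).
\end{equation}
To remove the finiteness assumption, restrict $\nu$ in \eqref{eq:LK} to $|\omega|\le n$. The resulting variograms increase to $\psi$. Each is bounded by a multiple of $|x|^2$, and so has finite $J(R)$ by \eqref{eq:logint}. Both $H_m$ and $J(Q)$ increase with the variogram, so monotone convergence extends the inequality between the outer terms of \eqref{eq:lower} to $\psi$. It remains to choose $m$ from part~ii) of Lemma~\ref{lem:chain} and take the supremum over $Q$. \qed

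\subsection{Proof of Theorem~\ref{thm:stable}}

Apply Theorem~\ref{thm:finite} to $f-f(0)$ on $\U_n$ and let $n\to\infty$. Monotone convergence gives the bounds on $\Gamma(1)$. If $\K$ is SBI, stability follows from \eqref{eq:growth} and $\|u\|_w^2\le\|w\|_1\|u\|_\infty^2$. The proof of \eqref{eq:growth} below uses only Theorem~\ref{thm:finite} and these bounds.

If $\K$ is not SBI, then $\Gamma(1)=\infty$, and (F2) gives $\sup_{\B}|f|=\infty$ almost surely. List the elements of $\B$ as $v^1,v^2,\ldots$, each appearing infinitely often, with $v^j\in\U_{n_j}$. Let $t_0=0$ and $t_j=t_{j-1}+n_j+j$. Define $u^\star_t=0$ for $t\le0$, and $u^\star_{t_j-\tau}=v^j_\tau$ for $0\le\tau<n_j+j$. Fix $v\in\B$. Along the indices with $v^j=v$, the history at time $t_j$ converges boundedly and pointwise to $v$. By admissibility, $y_{t_j}\to f(v)$ in mean square, and hence almost surely along a subsequence. As $\B$ is countable, $\sup_j|y_{t_j}|\ge\sup_\B|f|=\infty$ almost surely. This argument applies to every version of $f$. \qed

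\subsection{Proof of Theorem~\ref{thm:fading}}

Subtracting $f(0)$, we may assume $f(0)=0$. Then, $f(v+\cdot)-f(v)$ has the law of $f$, for every $v$. Steps~2 and~4 adapt the oscillation arguments of Belyaev \cite{Bel} and It\^o and Nisio \cite{IN}.

\emph{Step 1.} We show that there is a nonnegative $\bar w\in\Lone$ with
\begin{equation}\label{eq:step1}
\|\bar w\|_1\le M,\qquad\E\sup_{u\in\U}\Big(f(u)-\int\bar wu^2\dd\mu\Big)\le M,\qquad M:=C\,\Gamma(1).
\end{equation}
Theorem~\ref{thm:finite} gives such a weight for each $\U\cap\U_n$ in place of $\U$. Along a diagonal subsequence, the integrals of these weights over each cell $I$ converge to a number $\lambda(I)$. Let $\bar w_n\in\U_n$ equal $\lambda(I)/\mu(I)$ on each cell of level $n$. By Fatou's lemma, $\bar w_n$ satisfies \eqref{eq:step1} on $\U\cap\U_n$. On each $[0,N)$, the sequence $(\bar w_n)_{n\ge N}$ is a nonnegative martingale. Thus, $\bar w_n$ converges almost everywhere to some $\bar w$ with $\|\bar w\|_1\le M$.

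For $u\in\U$ and $c>0$, let $u^{n,c}=u\,\mathbf 1_{\{\bar w_n\le c\}}$, which lies in $\U\cap\U_n$ for large $n$. By bounded convergence on the support of $u$,
\[
\limsup_{n\to\infty}\int\bar w_n(u^{n,c})^2\dd\mu\le\int\min(\bar w,c)u^2\dd\mu\le\int\bar wu^2\dd\mu .
\]
Therefore, for every finite $T\subset\U$,
\[
\E\max_{u\in T}\Big(f(u)-\int\bar wu^2\dd\mu\Big)\le M+\sum_{u\in T}\sup_n\psi(u-u^{n,c})^{1/2}.
\]
By passing to subsequences, condition ii) of Definition~\ref{def:adm} also holds for convergence in measure. Since $\mu\{\bar w_n>c\}\le M/c$, the last sum vanishes as $c\to\infty$. This proves \eqref{eq:step1}.

\emph{Step 2.} We show that $a:=\lim_n\Gamma(1/n)$ is zero. For $v\in\U$, the variables
\[
S_n(v)=\sup_{u\in n^{-1}\B}\big(f(v+u)-f(v)\big)
\]
are nonincreasing in $n$ and have means $\Gamma(1/n)$. Their variances tend to zero, by (F2) and admissibility. Hence, almost surely, $S_n(v)\ge a$ for all $n$ and $v$. If $a>0$, we can start at $0$ and take $n$ steps in $n^{-1}\B$, each increasing $f$ by at least $a/2$. Thus, $\sup_\B f\ge na/2$ for all $n$, which contradicts $\Gamma(1)<\infty$.

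\emph{Step 3.} Choose rational $\delta_j>0$, with $\delta_0=1$ and $\Gamma(\delta_j)\le4^{-j}\Gamma(1)$. Let $w^j$ be the weight from Step~1 for the process $u\mapsto f(\delta_ju)$, and define $w_t=e^{-t}+\sum_{j\ge0}2^jw^j_t$. Then, $w$ is positive and integrable. Since $-f$ has the law of $f$, there are random variables $\beta_j$ with
\[
|f(u)|\le\beta_j+2^{-j}\delta_j^{-2}\|u\|_w^2\quad\forall u\in\U,\qquad\E\beta_j\le C4^{-j}\Gamma(1).
\]
The case $j=0$ is \eqref{eq:growth} on $\U$. Moreover,
\begin{equation}\label{eq:eps}
\epsilon_j:=\E\sup\{|f(u)|:u\in\U,\ \|u\|_w\le\delta_j\}\longrightarrow0 .
\end{equation}
In particular, $\psi(u)\to0$ as $\|u\|_w\to0$ in $\U$.

\emph{Step 4.} On $\U$, expand $f=\sum_i\gamma_ih_i$, with independent standard Gaussian variables $\gamma_i$ and deterministic functions $h_i$. As $|h_i(u)-h_i(u')|^2\le\psi(u-u')$, each $h_i$ is uniformly continuous for $\|\cdot\|_w$. For $v\in\U$, let
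\[
O_{v,j}=\lim_{r\downarrow0}\ \sup|f(u)-f(u')|,
\]
where the supremum is over $u,u'\in\U$ within $\|\cdot\|_w$-distance $\delta_j$ of $v$ and within distance $r$ of each other. Removing finitely many terms of the expansion does not change $O_{v,j}$. By Kolmogorov's zero--one law, it is almost surely constant, and its mean is at most $2\epsilon_j$. Thus, almost surely, $O_{v,j}\le2\epsilon_j$ for all $v$ and $j$.

Since $\U$ is dense in $\Lw$, on this event $f|_\U$ has zero oscillation at every point of $\Lw$. It therefore has a continuous extension, which satisfies \eqref{eq:growth}. Each $u\in\Linf$ is the almost everywhere limit of a bounded sequence in $\U$. That sequence converges in $\Lw$, and the corresponding values of $f$ converge to $f(u)$ in mean square. Hence, the extension is a version of $f$. \qed

\subsection{Proof of Theorem~\ref{thm:feedback}}

If $\K$ is not SBI, then $\sup_\B|f|=\infty$ almost surely, so even $y_0$ has no bound for $r_0=1$.

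Let $\K$ be SBI and $\psi\le\sigma^2$. For the growth estimate, we may assume $f(0)=0$. Fix $n\in\N$, and let $\B_n$ consist of the elements of $\B$ vanishing on $[0,n)$. Split each input at lag $n$. For $r\in\N$, \eqref{eq:par} and (F1), applied to a sum of two independent processes, give
\[
\Gamma(r)\le\sqrt2\,\E\sup_{[-r,r]^n}f+\sqrt2\,r\,\E\sup_{\B_n}f .
\]
The cube $[-r,r]^n$ is a union of $r^n$ translates of $[-1,1]^n$, and the supremum over each has mean at most $\Gamma(1)$. By (F2), the first expectation is at most $\Gamma(1)+\sigma(2n\log r)^{1/2}$. The second tends to zero as $n\to\infty$ by \eqref{eq:eps}, since $\|u\|_w^2\le\sum_{t\ge n}w_t$ on $\B_n$. Hence, $\Gamma(r)=o(r)$.

The variance of $\sup_{r\B}f$ is at most $\sigma^2$. By Chebyshev's inequality, the Borel--Cantelli lemma, and symmetry, $\sup_{r\B}|f|=o(r)$ almost surely. By continuity in $\Lw$, this is also the supremum over the full ball of radius $r$. Given $r_0$, choose $r\ge r_0$ with $\sup_{\|u\|_\infty\le r}|f(u)|+r_0\le r$. Induction on $t$ in \eqref{eq:narx} gives $|y_t|\le r$. \qed

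\subsection{Proof of Theorem~\ref{thm:radial}}

Admissibility follows from Theorem~\ref{thm:linear}. Fractional powers of variograms are variograms \cite{BF}, so $q_k^\alpha$ also belongs to an admissible kernel. Choose $N\in\N$ such that $q_k(u)\le1$ for $\|u\|_\infty\le2/N$. On $N^{-1}\B$, the increments of the two processes have comparable variances. Since $\Gamma(1/N)\le\Gamma(1)\le N\,\Gamma(1/N)$, (F1) and Theorem~\ref{thm:stable} allow us to assume $\psi=q_k^\alpha$. The case $\alpha=1$ is contained in the proof of Theorem~\ref{thm:linear}.

Let $\alpha<1$. Fix $n$ and $Q$, and put $\lambda_j=\lambda_j(K_nQ)$, extended by zeros. Then, $q_k(Q^{1/2}\xi)$ has the law of $q=\sum_j\lambda_j\gamma_j^2$, with independent standard Gaussian variables $\gamma_j$. For the indices $l\ge0$ with $\lambda_{2^l}>0$, set
\[
r_l=(2^l\lambda_{2^l})^{\alpha/2},\qquad s_l=2^l/r_l^2 .
\]
By Cauchy condensation, the sum defining $\M_\alpha(k)$ is comparable to
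\begin{equation}\label{eq:cond}
\sum_l2^{l/2}r_l=\sum_l2^ls_l^{-1/2}.
\end{equation}
We show that $J(Q)$ is also comparable to \eqref{eq:cond}, with constants depending only on $\alpha$.

We have $q^\alpha\le\sum_l(\lambda_{2^l}\chi_l)^\alpha$, where the $\chi_l=\sum_{2^l\le j<2^{l+1}}\gamma_j^2$ are independent. Apply (F4) to each block, taking for $p$ the centered Gaussian law with covariance $\theta^2I$, where $\theta^{2\alpha}=(1+s/s_l)^{-1}$. With Jensen's inequality, this gives
\[
-\log\E\, e^{-s(\lambda_{2^l}\chi_l)^\alpha}\le2^l\log\frac1\theta+s\theta^{2\alpha}r_l^2\le\Big(1+\frac1{2\alpha}\Big)2^l\log(1+s/s_l).
\]
Summing over $l$ and using \eqref{eq:logint} proves the upper bound.

Conversely, $q\ge\lambda_{2^l}\sum_{j\le2^l}\gamma_j^2$, and concavity gives $s_lq^\alpha\ge\sum_{j\le2^l}|\gamma_j|^{2\alpha}$. Hence, $\Lambda_Q(s)\ge c_\alpha2^l$ for $s\ge s_l$, where $c_\alpha=-\log\E e^{-|\gamma_1|^{2\alpha}}>0$. The intervals $[s_l,2^{1-\alpha}s_l)$ are disjoint, since $s_{l+1}\ge2^{1-\alpha}s_l$. Integrating over them proves the lower bound. \qed

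\subsection{Proof of Corollary~\ref{cor:examples}}

By Theorems~\ref{thm:stable} and~\ref{thm:radial}, it suffices to decide whether $\M_\alpha(k)$ is finite. We use its condensed form \eqref{eq:cond}, which is also valid for $\alpha=1$.

Part i) The choice $Q=I$ proves necessity. For any $Q\in\Q_{d_n}$, row $t$ of $K_n^{1/2}Q^{1/2}$ has norm at most $a_t$. Setting the first $N$ rows to zero is a perturbation of rank at most $N$, so $\sum_{j>N}\lambda_j\le\sum_{t\ge N}a_t^2$. Hence, $\lambda_1\le\sum_ta_t^2$ and
\[
(2^l\lambda_{2^{l+1}})^{\alpha/2}\le\sum_{i\ge l}(2^ia_{2^i}^2)^{\alpha/2}.
\]
Multiplying by $2^{l/2}$ and summing over $l$ gives at most $C\sum_i2^{i(1+\alpha)/2}a_{2^i}^\alpha$. By condensation, this is finite when the stated series converges.

Part ii) For the tuned/correlated kernel, $q_k(u)=\int_0^\infty e^{-t}(\int_0^tu_\tau\dd\tau)^2\dd t$. For each $l$, consider the $2^l$ Haar functions on $[0,1)$ with values $\pm1$ and supports of length $2^{-l}$. Their primitives have disjoint supports and squared $L^2$ norms $8^{-l}/12$. Let $Q$ be the covariance of the sum of these functions over all $l<N$, with independent centered Gaussian coefficients of variance $1/N$. Then, $Q\in\Q_{d_N}$, and $Q$ dominates the covariance of each single level. Hence, $\lambda_{2^l}\ge8^{-l}/(12eN)$ for $l<N$. For $\alpha\le\frac12$, the sum \eqref{eq:cond} is at least
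\[
(12eN)^{-\alpha/2}\sum_{l<N}2^{l(1/2-\alpha)}\ge(12e)^{-\alpha/2}N^{1-\alpha/2},
\]
which is unbounded in $N$. For $k(s,t)=e^{-(s+t)/2}$, only $\lambda_1$ can be nonzero, and $\lambda_1^{1/2}\le\M(k)=2$. \qed

\end{document}
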